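\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{{\bar u}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\codim}{\mathrm{codim}\,}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}

\title{\bf Higher order conditions for local controllability\\ of invertible discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sufficient condition of arbitrary order for local controllability of an invertible discrete-time system along a finite trajectory with interior controls. The index condition of Barbero-Li\~n\'an and Jakubczyk is needed only for covectors which do not annihilate the brackets of order two, provided that the remaining directions appear in odd orders and are produced on $2n-1$ disjoint time intervals, where $n$ is the dimension of the state. In this statement neither the index bound nor the number $2n-1$ can be lowered. For smooth systems satisfying the Lie rank condition along a periodic trajectory we also treat all even orders, and characterize when the reachable sets have the largest possible order of growth.
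\end{abstract}

\section{Introduction}

A discrete-time control system
\[
\Sigma:\quad x(t)=f(x(t-1),u(t))
\]
is locally controllable along a trajectory if small changes of the control move the final state over a whole neighborhood. If the maps $f(\cdot,u)$ are invertible, this property can be studied with the vector fields of Jakubczyk and Sontag \cite{JS}, which also govern accessibility \cite{AlS,JS}.

Barbero-Li\~n\'an and Jakubczyk \cite[Theorems 3 and 4]{BJ} expressed the Hessian of the end-point map through these fields. Using an open mapping theorem from \cite{AS}, they proved local controllability along a trajectory of corank $k$ when every nonzero covector annihilating the first variations gives a Hessian of index at least $k$. This test fails as soon as one direction is invisible to the Hessian. They proposed to look for conditions of higher order and for the discrete-time ``bad brackets''.

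In continuous time such conditions go back to Hermes and Sussmann, see \cite{BS,He,Su}. Their proofs use the freedom to put arbitrarily many variations into a short time interval, which is absent when the number of steps is fixed. For general maps, regular zeros of the Hessian are studied in \cite{AS,AK} and open mapping theorems of higher order in \cite{BMP,BMS,Su2}. In corank greater than one the difficulty is to verify a nondegeneracy assumption on the higher differentials. For instance, the third order theorem of \cite{BMP} assumes a regular zero of a cubic map, and such a zero is obtained there when the map has no nonzero critical points.

In this paper we prove a condition which allows any order, any corank and any finite trajectory with interior controls (Theorem \ref{t-main} in Section \ref{s-main}). Its assumptions are ranks of vector fields at the initial point and the index inequality of \cite{BJ}, imposed on fewer covectors. The theorem of \cite{BJ} is the case of order two. The examples in Section \ref{s-ex} show that the extension is strict and that its two constants are optimal. The proof is in Section \ref{s-proof}. New directions of even order greater than two are excluded in Theorem \ref{t-main}. We treat them in Section \ref{s-per}, for periodic trajectories only.

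\section{Preliminaries}

Let $M$ be a smooth manifold of dimension $n$ and let $U\subset\R^m$. We assume that $\Sigma$ is \emph{invertible}: each $f_u=f(\cdot,u)$ is a diffeomorphism of $M$ onto an open subset of $M$. The map $f$ is of class $C^\infty$ unless we say otherwise.

Fix $x_0\in M$ and $\bu=(u_1,\dots,u_N)\in(\mathrm{int}\,U)^N$. Put $x_i=f_{u_i}(x_{i-1})$ and $f_\bu=f_{u_N}\circ\dots\circ f_{u_1}$. For small $a=(a_i^r)\in\R^{mN}$ define, near $x_0$,
\[
g^a=f_\bu^{-1}\circ f_{\bu+a},\qquad E(a)=g^a(x_0).
\]
The system is \emph{strongly $(x_0,\bu)$-locally controllable}, in the sense of \cite{BJ}, if $E$ maps every neighborhood of $0$ onto a neighborhood of $x_0$.

Let $X^+_{u,r}=(df_u)^{-1}\partial f_u/\partial u^r$ and let $\Ad_u$ be the pull-back of vector fields by $f_u$. The first variation vector fields of \cite{BJ} are
\[
Y^{ir}_\bu=\Ad_{u_1}\cdots\Ad_{u_{i-1}}X^+_{u_i,r},\qquad 1\le i\le N,\quad 1\le r\le m.
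\]
The field $Y^{ir}_\bu$ depends on $u_1,\dots,u_i$ only, and the chain rule gives
\begin{equation}\label{e-Y}
\frac{\partial g^a}{\partial a_i^r}(x)=dg^a(x)\,Y^{ir}_{\bu+a}(x).
\end{equation}

A \emph{variation vector field of order $p$} is a partial derivative $\partial^\alpha Y^{ir}_\bu$ with respect to the controls, with $|\alpha|=p-1$. Derivatives with respect to earlier controls are Lie brackets \cite{JS,BJ}:
\[
\frac{\partial}{\partial u_i^r}Y^{js}_\bu=[Y^{ir}_\bu,Y^{js}_\bu],\qquad i<j.
\]
A \emph{bracket of order $p$} is an iterated Lie bracket of variation vector fields whose orders add up to $p$. A single field of order $p$ counts as such a bracket. We obtain a flag $0=L_0\subset L_1\subset L_2\subset\cdots$ in $T_{x_0}M$,
\[
L_p=\mathrm{span}\{V(x_0):\ V\text{ is a bracket of order at most }p\}.
\]
The annihilator of $L_p$ is denoted by $L_p^\perp$. The kernel and the Hessian of \cite{BJ} are
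\[
K=\Big\{a\in\R^{mN}:\sum a_i^rY^{ir}_\bu(x_0)=0\Big\},\qquad
H(a)=\sum a_i^ra_j^s\,\frac{\partial Y^{js}_\bu}{\partial u_i^r}(x_0).
\]
The values of $H$ lie in $L_2$. By \eqref{e-Y}, in any coordinates centered at $x_0$,
\begin{equation}\label{e-H}
E(\eps a)=\tfrac12\eps^2H(a)+O(\eps^3),\qquad a\in K.
\end{equation}
For a real quadratic form $Q$, $\Ind^-Q$ is the number of its negative eigenvalues.

We use coordinates divided into groups, $y=(y^{(1)},\dots,y^{(P)})$, some of which may be empty. The coordinates in $y^{(p)}$ have weight $p$. The \emph{weight} of a smooth function is the least weight of a monomial in its Taylor series at $0$. The following fact is known \cite{BS,He}. We recall its proof, which allows infinitely many vector fields.

\begin{prop}\label{p-coord}
If $L_P=T_{x_0}M$, there are coordinates $y$ centered at $x_0$ such that:
\begin{enumerate}
\item[(1)] $L_p=\{v: v^{(j)}=0\text{ for }j>p\}$;
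\item[(2)] a function $\varphi$ has weight at least $s$ if and only if $(V_1\cdots V_l\,\varphi)(x_0)=0$ for all brackets $V_1,\dots,V_l$, $l\ge0$, of total order less than $s$.
\end{enumerate}
In particular, a bracket of order $p$ lowers weights by at most $p$.
\end{prop}

\noindent{\bf Proof.}
Choose brackets $B_1,\dots,B_n$ of orders $w_1\le\dots\le w_n$ such that the vectors $B_i(x_0)$ with $w_i\le p$ form a basis of $L_p$. Use the chart $y\mapsto e^{y_nB_n}\circ\dots\circ e^{y_1B_1}(x_0)$ and give $y_i$ the weight $w_i$. Then (1) holds and $\partial^\beta\varphi(0)=(B_1^{\beta_1}\cdots B_n^{\beta_n}\varphi)(x_0)$.

For (2) it remains to show that a functional $\varphi\mapsto(V_1\cdots V_l\varphi)(x_0)$ of total order $p$ is a combination of those $\partial^\beta\varphi(0)$ with $\sum w_i\beta_i\le p$. We use induction on $l$. The factors can be permuted, modulo shorter products of the same total order. The leftmost factor can be replaced by a constant combination of fields $B_i$, of no greater order, with the same value at $x_0$. We bring each factor to the left in turn, replace it, and finally sort the factors.\qed

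\medskip
We fix these coordinates and identify $L_p/L_{p-1}$ with the space of the variables $y^{(p)}$. Put
\begin{gather*}
\Delta_\eps y=(\eps y^{(1)},\dots,\eps^Py^{(P)}),\qquad
\Bx(\eps)=\{y:|y^{(p)}|\le\eps^p\text{ for all }p\},\\
W_p=\{y:y^{(1)}=0,\dots,y^{(p)}=0\}.
\end{gather*}

\section{Local controllability and geometric optimality}\label{s-main}

Let $J\subset\{1,\dots,N\}$ be an interval of integers. A field $\partial^\alpha Y^{ir}_\bu$ \emph{belongs to $J$} if $i\in J$ and $\partial^\alpha$ involves only controls $u_j$ with $j\in J$. Given $P\ge2$, we call $J$ \emph{full} if, for each $p=3,\dots,P$, the values at $x_0$ of the variation vector fields of order $p$ belonging to $J$ span $L_p$ modulo $L_{p-1}$.

The spaces $L_1,\dots,L_P$, the objects $K$ and $H$, and fullness depend only on the $P$-jets of $f$ at the points $(x_{i-1},u_i)$. They make sense for $f$ of class $C^P$.

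\begin{thm}\label{t-main}
Let $\Sigma$ be invertible and of class $C^P$, $P\ge2$. Let $\bu\in(\mathrm{int}\,U)^N$ and $k=\codim L_1$. Assume that:
\begin{enumerate}
\item[(H1)] $L_P=T_{x_0}M$, and $L_p=L_{p-1}$ for every even $p$ with $4\le p\le P$;
\item[(H2)] if $L_2\ne T_{x_0}M$, there are $2n-1$ pairwise disjoint full intervals;
\item[(H3)] $\Ind^-(\lambda H)|_K\ge k$ for every $\lambda\in L_1^\perp\setminus L_2^\perp$.
\end{enumerate}
Then $\Sigma$ is strongly $(x_0,\bu)$-locally controllable. More precisely, for some $c>0$ and all small $\eps>0$, the points $f_{\bu+a}(x_0)$ with $|a|\le\eps$ cover a coordinate ball of radius $c\eps^P$ centered at $x_N$. If $f$ is of class $C^\infty$, then
\begin{equation}\label{e-box}
\Bx(c\eps)\subset\{E(a):|a|\le\eps\}\subset\Bx(\eps/c).
\end{equation}
\end{thm}

The assumption in \cite[Theorems 3 and 4]{BJ} is the inequality (H3) for \emph{all} nonzero $\lambda\in L_1^\perp$. It forces $L_2=T_{x_0}M$, so that result is the case $P=2$. At the other extreme, if $L_2=L_1$ then (H3) is void, and we obtain a condition of Hermes type for a prescribed number of steps.

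A trajectory is \emph{geometrically optimal} \cite{BJ} if $x_N$ is a boundary point of the set reachable from $x_0$ in $N$ steps.

\begin{cor}\label{c-opt}
Under the assumptions of Theorem \ref{t-main} other than (H3), a geometrically optimal trajectory has a covector $\lambda\in L_1^\perp$ such that
\[
\lambda|_{L_2}\ne0,\qquad \Ind^-(\lambda H)|_K<k.
\]
\end{cor}

The new conclusion is $\lambda|_{L_2}\ne0$. Without it, as in \cite[Theorem 6]{BJ}, the index inequality holds trivially whenever $L_2\ne T_{x_0}M$.

\section{Examples}\label{s-ex}

In all the examples $U=\R$ and $x_0=0$.

\begin{example}[the extension is strict]
On $\R^3$ take $\bu=0$ and
\[
f_u(x,y,z)=(x+u,\ y+x^2-u^2,\ z+x^3).
\]
With $\xi_j=x+u_1+\dots+u_j$, the first variation vector fields for a general control are
\[
Y^i=\Big(1,\ -2u_i-2\sum_{j=0}^{i-1}\xi_j,\ -3\sum_{j=0}^{i-1}\xi_j^2\Big).
\]
Thus $L_1=\R e_1$, $L_2=\mathrm{span}\{e_1,e_2\}$ and $k=2$. The covector $dz$ annihilates $H$, so the test of \cite{BJ} fails for every $N$.

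Since $\partial^2Y^i/\partial u_{i-1}^2=-6e_3$, every interval of length two is full. Hence (H1) and (H2) hold with $P=3$ and $N=10$. Parametrize $K$ by $s_j=a_1+\dots+a_j$, where $s_0=s_{10}=0$. By \eqref{e-H},
\[
H(a)=2\Big(\sum s_j^2-\sum(s_j-s_{j-1})^2\Big)e_2 .
\]
The form in parentheses has the eigenvalues $1-4\sin^2(\pi l/20)$, $l=1,\dots,9$. Three are positive and six are negative, so (H3) holds and Theorem \ref{t-main} applies.
\end{example}

\begin{example}[the number $2n-1$ is optimal]
For $n\ge2$ take $\bu=0$ and
\[
f_u(x)=x+(u,u^3,\dots,u^{2n-1}),\qquad x\in\R^n.
\]
Here $L_{2j-1}=L_{2j}=\mathrm{span}\{e_1,\dots,e_j\}$. Conditions (H1) and (H3) hold, and every single step is a full interval. Let $N=2n-2$ and suppose that the first $n-1$ components of $E(a)$ vanish. Then
\[
\log\prod_{i=1}^N\frac{1+a_it}{1-a_it}=2\sum_{j\ge1}\frac{t^{2j-1}}{2j-1}\sum_{i=1}^Na_i^{2j-1}=O(t^{2n-1}).
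\]
The polynomials $\prod(1+a_it)$ and $\prod(1-a_it)$ have degree at most $2n-2$, so they are equal. Hence the last component of $E(a)$ vanishes too. The system has $2n-2$ disjoint full intervals and is not locally controllable.
\end{example}

\begin{example}[the bound $k$ is optimal]
Let $n=k=h+1\ge2$ and let $e_0,\dots,e_h$ be a basis of $\R^n$. Take $N=h(2n-1)$, $u_i=i$ and $f_u(x)=x+\phi(u)$, where $\phi$ is smooth and, for small $a$,
\[
\phi(i+a)=\begin{cases}-a^2e_0+a^3e_i,&1\le i\le h,\\ a^2e_0+h^{-3/2}a^3e_{j(i)},&h<i\le N.\end{cases}
\]
Here $j(i)\in\{1,\dots,h\}$ is congruent to $i$ modulo $h$. We have $L_1=0$, $L_2=\R e_0$ and $L_3=\R^n$, and intervals of length $h$ are full. So (H1) and (H2) hold, and (H3) holds with $k-1$ in place of $k$.

Put $\sigma=(\sum_{i>h}a_i^2)^{1/2}$. If $E(a)\in\R e_0$, then $|a_i|^3\le h^{-3/2}\sigma^3$ for $i\le h$, and therefore $\sum_{i\le h}a_i^2\le\sigma^2$. No negative multiple of $e_0$ is reached with small $a$, so the system is not strongly locally controllable.
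\end{example}

Finally, the scalar system $f_u(x)=x+u^4$ with $\bu=0$ shows that the parity assumption in (H1) cannot be omitted.

\section{Proof of local controllability}\label{s-proof}

We replace $E$ by a homogeneous polynomial map and show that this map has a zero which survives perturbations. We need three lemmata. In the first two, $f$ is smooth and $L_P=T_{x_0}M$. A zero of a map is \emph{regular} if the differential there is onto. Homology $\Ho_*$ and cohomology $\Ho^*$ have coefficients in $\mathbb Z_2$, and $\Ho^*_c$ denotes compact supports. Dimensions and stratifications of semialgebraic sets are as in \cite{BCR}.

\begin{lemma}\label{l-hom}
The map $(\eps,a,y)\mapsto\Delta_\eps^{-1}g^{\eps a}(\Delta_\eps y)$ extends smoothly to $\eps=0$. Its value $\hat g^a(y)$ at $\eps=0$ has the form
\begin{equation}\label{e-tri}
\hat g^a(y)^{(p)}=y^{(p)}+R_p(a,y^{(1)},\dots,y^{(p-1)}),
\end{equation}
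where $R_p$ is a polynomial map, homogeneous of weight $p$ when $a$ has weight one. The fields $\hat Y^{ir}_a=(d\hat g^a)^{-1}\partial\hat g^a/\partial a_i^r$ satisfy
\begin{equation}\label{e-hatY}
\hat Y^{ir}_a=\lim_{\eps\to0}\eps\,\Delta_\eps^*Y^{ir}_{\bu+\eps a},\qquad
\hat Y^{ir}_a(0)^{(p)}=\sum_{|\alpha|=p-1}\frac{a^\alpha}{\alpha!}\,\partial^\alpha Y^{ir}_\bu(x_0)^{(p)}.
\end{equation}
\end{lemma}

We put $\hat E(a)=\hat g^a(0)$. Its component $\hat E^{(p)}$ is homogeneous of degree $p$.

\begin{lemma}\label{l-crit}
If there are $\nu$ pairwise disjoint full intervals, then the semialgebraic set
\[
\mathcal B=\{a\in\R^{mN}:\ W_2\not\subset\mathrm{Im}\,d\hat E(a)\}
\]
has codimension at least $\nu-n+1$.
\end{lemma}

\begin{lemma}\label{l-conn}
Let $q\ge1$ and $h\ge0$. Let $Q$ be a homogeneous quadratic map from a finite-dimensional space to $\R^q$ such that $\Ind^-\lambda Q\ge q+h$ for all $\lambda\ne0$. Then the set $\cX$ of regular zeros of $Q$ is nonempty and $\widetilde\Ho_i(\cX)=0$ for $i<h$.
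\end{lemma}

For $h=0$ the last lemma is the regular zero lemma of \cite[Chapter 20]{AS}. Larsen and Lindenstrauss \cite{LL} proved that $\cX$ is $i$-connected when the index is at least $q^2+2iq+3q+2$. We need only homology, but with the bound $q+h$. The set $\Omega$ used in the proof comes from Agrachev's work on the topology of quadratic maps \cite{Ag,AL}.

\medskip
\noindent{\bf Proof of Lemma \ref{l-hom}.}
By \eqref{e-Y}, $\partial(\varphi\circ g^a)/\partial a_i^r=Y^{ir}_{\bu+a}(\varphi\circ g^a)$ for every function $\varphi$. By induction, $\partial_a^\beta(\varphi\circ g^a)|_{a=0}$ is a sum of products of variation vector fields, of total order $|\beta|$, applied to $\varphi$. Let $\varphi$ be a coordinate of weight $p$. Proposition \ref{p-coord} shows that the Taylor series of $\varphi(g^a(y))$ in $(a,y)$ contains only monomials of weight at least $p$. Hence $\eps^{-p}\varphi(g^{\eps a}(\Delta_\eps y))$ extends smoothly, and its value at $\eps=0$ is the part of weight $p$. Since $g^0$ is the identity, this gives \eqref{e-tri}.

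Rescaling \eqref{e-Y} gives the first formula in \eqref{e-hatY}, with convergence of all derivatives. Evaluating it at $y=0$ gives the second.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{l-crit}.}
An interval containing a full interval is full. So we may assume that the intervals $J_1<\dots<J_\nu$ form a partition of $\{1,\dots,N\}$.

The image of $d\hat E(a)$ is spanned by the vectors $d\hat g^a(0)\hat Y^{ir}_a(0)$, and $d\hat g^a(0)W_2=W_2$ by \eqref{e-tri}. Therefore $\mathcal B$ is the union, over unit covectors $\lambda$ with $\lambda|_{W_2}\ne0$, of the sets
\[
\mathcal B_\lambda=\{a:\ \lambda\hat Y^{ir}_a(0)=0\text{ for all }i,r\}.
\]
Fix $\lambda$ and let $p\ge3$ be the largest number with $\lambda^{(p)}\ne0$. Since $J_j$ is full, some field $\partial^\alpha Y^{ir}_\bu$ of order $p$ belonging to $J_j$ satisfies $\lambda^{(p)}\partial^\alpha Y^{ir}_\bu(x_0)^{(p)}\ne0$. For these $i,r$ put $\pi_j(a)=\lambda\hat Y^{ir}_a(0)$.

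By \eqref{e-hatY}, the polynomial $\pi_j$ has degree $p-1$ and does not involve the variables of $J_{j+1},\dots,J_\nu$. It contains the monomial $a^\alpha$, which has the top degree and involves only variables of $J_j$. Hence, for any values of the earlier variables, $\pi_j$ is a nonzero polynomial in the variables of $J_j$. Counting dimensions of fibers, we see by induction on $j$ that $\{\pi_1=\dots=\pi_j=0\}$ has codimension at least $j$.

Thus $\codim\mathcal B_\lambda\ge\nu$. The semialgebraic set of pairs $(\lambda,a)$ with $a\in\mathcal B_\lambda$ has dimension at most $n-1+mN-\nu$, and $\mathcal B$ is its projection.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{l-conn}.}
\emph{Step 1.} Let $F:(\R^\ell,0)\to(\R^\kappa,0)$, $\kappa\ge1$, be a smooth germ with $\Ind^-\lambda\,d^2F(0)\ge\kappa+h$ for all $\lambda\ne0$. Note that $\ell\ge2(\kappa+h)$. We claim that, for all small open balls $B$ centered at $0$,
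\begin{equation}\label{e-loc}
\Ho^i_c(B\cap F^{-1}(0))=0,\qquad i\le h.
\end{equation}
By compactness of the unit sphere, if $B$ is small then for each unit $\lambda$ the function $\lambda F$ is concave in $B$ along the translates of some subspace of dimension $\kappa+h$. The open set $B_\lambda=\{x\in B:\lambda F(x)>0\}$ meets these translates in convex sets. The projection along the subspace has a continuous section over the image of $B_\lambda$, obtained by a partition of unity, and it is a homotopy equivalence onto this image. The image is open in $\R^{\ell-\kappa-h}$ and $\ell-\kappa-h\ge1$. Hence $\Ho_j(B_\lambda)=0$ for $j\ge\ell-\kappa-h$. By Poincar\'e duality, $\Ho^i_c(B_\lambda)=0$ for $i\le\kappa+h$.

Consider
\[
\Omega=\{(\lambda,x)\in S^{\kappa-1}\times B:\lambda F(x)>0\}.
\]
The Leray spectral sequence with compact supports of the first projection gives $\Ho^i_c(\Omega)=0$ for $i\le\kappa+h$. The second projection has open hemispheres as fibers and identifies $\Omega$ with a vector bundle of rank $\kappa-1$ over $B\setminus F^{-1}(0)$. By the Thom isomorphism, $\Ho^i_c(B\setminus F^{-1}(0))=0$ for $i\le h+1$. Since $h<\ell$, claim \eqref{e-loc} follows from the exact sequence
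\[
\Ho^i_c(B)\to\Ho^i_c(B\cap F^{-1}(0))\to\Ho^{i+1}_c(B\setminus F^{-1}(0)).
\]

\emph{Step 2.} Choose a finite semialgebraic Whitney stratification of $Z=Q^{-1}(0)$ such that $dQ$ has constant rank on each stratum. Let $S$ be a stratum where this rank is $q-\kappa$, $\kappa\ge1$. Take $x\in S$ and a linear complement $\Lambda$ of $T_xS$. We show that the normal slice $Z_x=Z\cap(x+\Lambda)$ satisfies
\begin{equation}\label{e-slice}
\Ho_i(Z_x,Z_x\setminus\{x\})=0,\qquad i\le h.
\end{equation}
Put $K_x=\ker dQ(x)$, so that $T_xS\subset K_x$. Let $\lambda\ne0$ annihilate the image of $dQ(x)$. As $K_x$ has codimension $q-\kappa$, we have $\Ind^-\lambda Q|_{K_x}\ge\kappa+h$. Extend $\lambda$ to a smooth family with $\lambda(s)\,dQ(s)=0$ for $s\in S$ near $x$. Differentiating this identity shows that $T_xS$ lies in the null space of $\lambda Q|_{K_x}$. Since $K_x=T_xS\oplus(K_x\cap\Lambda)$, the index on $K_x\cap\Lambda$ is also at least $\kappa+h$.

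After a linear change in $\R^q$, write $Q=(Q',Q'')$ with $dQ'(x)$ onto $\R^{q-\kappa}$ and $dQ''(x)=0$. The restriction of $dQ'(x)$ to $\Lambda$ is still onto. Near $x$, the equation $Q'=0$ thus defines a submanifold of $x+\Lambda$ with tangent space $K_x\cap\Lambda$. The restriction $F$ of $Q''$ to it satisfies the assumptions of Step 1, and its zero set is $Z_x$.

The point $x$ has a basis of open conical neighborhoods in the semialgebraic set $Z_x$. Their groups $\Ho^i_c$ equal $\Ho^i(Z_x,Z_x\setminus\{x\})$, and the inclusions induce isomorphisms. Such an isomorphism factors through a group \eqref{e-loc}. This proves \eqref{e-slice}.

\emph{Step 3.} By the Thom--Mather theorem, a stratum of a Whitney stratified set has a neighborhood which is a locally trivial bundle over it, whose fiber is a conical neighborhood in the normal slice \cite[Part I, Chapter 1]{GM}. Remove the strata of $Z\setminus\cX$ one at a time, in order of increasing dimension. Each is closed in the set from which it is removed. By \eqref{e-slice}, excision and the spectral sequence of the bundle, the relative homology of each removal vanishes in degrees $i\le h$. Hence $\Ho_i(Z,\cX)=0$ for $i\le h$. The cone $Z$ is contractible, and the lemma follows.\qed

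\medskip
Comparing the zero set of odd forms with their critical set is a familiar way to find regular zeros, see \cite{Sch} and \cite[Theorem 2.8]{BMP}. Here we make the comparison on the manifold $\cX$. With only $2n-1$ intervals the two sets may have the same dimension, so we look for a zero of odd local degree.

\medskip
\noindent{\bf Proof of Theorem \ref{t-main}.}
Assume first that $f$ is smooth. We may suppose that $m\ge2$, by adding a control component on which $f$ does not depend. We will prove:
\begin{quote}
$(*)$\ \ there is a closed $n$-disc $D\subset\R^{mN}$ such that $\hat E\ne0$ on $\partial D$ and $\hat E|_D$ has odd degree over $0$.
\end{quote}
Put $q=\dim L_2/L_1$ and $h=\codim L_2$, so that $k=q+h$. Write $\hat E=(G,\Theta)$, where $G=(\hat E^{(1)},\hat E^{(2)})$ and $\Theta$ consists of the remaining $h$ components. By (H1), $\Theta(-a)=-\Theta(a)$.

The linear map $\hat E^{(1)}$ is onto and its kernel is $K$. By \eqref{e-H}, the quadratic map $Q=\hat E^{(2)}|_K$ equals $\frac12H$ modulo $L_1$. So (H3) says that $\Ind^-\lambda Q\ge q+h$ for all $\lambda\ne0$. The regular zeros of $G$ are those of $Q$. If $h=0$, then $\hat E$ has a regular zero, by Lemma \ref{l-conn} if $q\ge1$ and trivially if $q=0$. This gives $(*)$.

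Let $h\ge1$ and let $\cX$ be the set of nonzero regular zeros of $G$. It is a manifold of dimension $mN-n+h$, on which $a\mapsto-a$ acts freely. Moreover,
\begin{equation}\label{e-acyc}
\cX\ne\emptyset,\qquad\widetilde\Ho_i(\cX)=0\quad\text{for }i<h.
\end{equation}
For $q\ge1$ this is Lemma \ref{l-conn}. For $q=0$ we have $\cX=K\setminus\{0\}$, and $\dim K\ge h+1$ because $mN\ge2(2n-1)\ge n+1$.

Let $Z=\cX\cap\Theta^{-1}(0)$. A point of $Z\setminus\mathcal B$ is a regular zero of $\hat E$ and gives $(*)$. So we may assume that $Z\subset\mathcal B$. By (H2) and Lemma \ref{l-crit}, $\dim Z\le mN-n$. Thus $Z$ has codimension at least $h$ in $\cX$.

Stratify $Z$ and let $Z'$ be the union of the strata of codimension greater than $h$ in $\cX$ and of their antipodes. It is closed in $\cX$. By duality,
\[
\Ho_i(\cX,\cX\setminus Z')\cong\Ho_c^{\dim\cX-i}(Z')=0,\qquad i\le h,
\]
so \eqref{e-acyc} also holds for $\cX\setminus Z'$. Put $\bar\cX=(\cX\setminus Z')/\pm$ and $\bar Z=(Z\setminus Z')/\pm$. Then $\bar Z$ is a closed submanifold of $\bar\cX$ of codimension $h$, possibly empty. Let $w\in\Ho^1(\bar\cX)$ be the class of the double covering. The Gysin sequence and \eqref{e-acyc} give $w^h\ne0$.

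The odd map $\Theta$ is a section of the sum of $h$ copies of the line bundle associated with the covering. The mod $2$ Euler class of this sum is $w^h$. Hence the pull-back of the Thom class by $\Theta$ is a nonzero element of
\[
\Ho^h(\bar\cX,\bar\cX\setminus\bar Z)\cong\Ho^0(\bar Z).
\]
Its value on a component of $\bar Z$ is the mod $2$ degree of $\Theta$ on a small normal disc. So there is a small $h$-disc $D_0\subset\cX$ on which $\Theta$ has a single zero, of odd degree. As $G$ is a submersion there, $D_0$ extends to an $n$-disc $D$ with coordinates $(\xi,\eta)\in\R^{n-h}\times\R^h$ in which $G=\xi$ and $D_0=\{\xi=0\}$. The homotopy $(\xi,\Theta(t\xi,\eta))$, $0\le t\le1$, proves $(*)$.

The maps $a\mapsto\Delta_\eps^{-1}E(\eps a)$ converge to $\hat E$ uniformly on $D$. By $(*)$ and the stability of the degree, for small $\eps$ their images contain a fixed $\Bx(c_1)$. Thus $E(\eps D)\supset\Bx(c_1\eps)$. Since $D$ is bounded, we get the first inclusion in \eqref{e-box}, and with it a ball of radius $c\eps^P$. The second inclusion holds because $E(a)^{(p)}=O(|a|^p)$.

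Finally, let $f$ be of class $C^P$. Only the germs of $f$ at the points $(x_{i-1},u_i)$ have been used. Let $\tilde f$ be given there by the Taylor polynomials of degree $P$, in local charts. It satisfies (H1)--(H3). The map $a\mapsto\tilde f_\bu^{-1}(f_{\bu+a}(x_0))$ differs from the map $E$ of $\tilde f$ by $o(|a|^P)$. Its rescalings therefore have the same uniform limit on $D$, and the same degree argument gives the ball.\qed

\section{Periodic trajectories}\label{s-per}

Let $\bu=(u_1,u_2,\dots)$ now be an infinite sequence in $\mathrm{int}\,U$, with $u_{i+\tau}=u_i$ and $x_\tau=x_0$. Equilibria are the case $\tau=1$. Put
\[
\Phi=f_{u_\tau}\circ\dots\circ f_{u_1},\qquad A=d\Phi(x_0).
\]
The maps $g^a$ and $E(a)$ do not change when zeros are appended to $a$, so they are defined for finitely supported sequences. We form the spaces $L_p$, and the coordinates of Proposition \ref{p-coord}, from the variation vector fields of all times. Shifting all time indices by $\tau$ replaces a bracket $V$ by $\Phi^*V$. Hence $AL_p=L_p$, and $A$ induces an automorphism $A_p$ of $L_p/L_{p-1}$.

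We call $v$ a \emph{direction of order $p$} if $E(a(\eps))=\eps^pv+O(\eps^{p+1})$ for a smooth curve $a(\eps)$ in some $\R^{mN}$ with $a(0)=0$. We will see that $v\in L_p$.

\begin{thm}\label{t-per}
Let $\Sigma$ be smooth and invertible, and assume that $L_P=T_{x_0}M$ for a periodic trajectory as above. The following are equivalent.
\begin{enumerate}
\item[(a)] The inclusions \eqref{e-box} hold for some number of steps $N$, some $c>0$ and all small $\eps>0$.
\item[(b)] For every even $p$, each nonzero $\lambda\in(L_p/L_{p-1})^*$ with $\lambda A_p=\rho\lambda$, $\rho>0$, is negative on some direction of order $p$.
\end{enumerate}
In particular, if none of $A_2,A_4,\dots$ has a positive real eigenvalue, then $\Sigma$ is strongly locally controllable along the trajectory for all large $N$.
\end{thm}

\begin{remark}
For property (a), the bad brackets are thus those of even order, and only their components along positive eigenvalues matter. For $p=2$, condition (b) asks that $\Ind^-(\lambda H)|_K\ge1$ for some $N$, and only for eigenvectors $\lambda$. The theorem gives no bound on $N$. Positive eigenvalues play the same role for linear systems with positive controls \cite{EM}, following Brammer's theorem in continuous time \cite{Br}.
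\end{remark}

We use a theorem of B\'ar\'any \cite{Ba}: if each of $d$ subsets of $\R^d$ generates $\R^d$ as a convex cone, then every vector is a nonnegative combination of $d$ vectors, one from each subset.

\medskip
\noindent{\bf Proof of Theorem \ref{t-per}.}
If the support of $b$ follows that of $a$, then $g^{a+b}=g^b\circ g^a$. Hence
\begin{equation}\label{e-cat}
\hat E(a+b)=\hat g^b(\hat E(a)).
\end{equation}

\emph{Step 1: $\hat E$ has a point of rank $n$.} We use Krener's argument \cite{Kr}. Let the largest rank, over all numbers of steps, be attained at $a\in\R^{ms}$. Finitely many brackets suffice to generate all the spaces $L_p$. After a shift, they are brackets of fields belonging to an interval $J$ which follows $s$.

By the constant rank theorem, $\hat E$ maps a neighborhood of $a$ in $\R^{ms}$ onto a submanifold $S$. Adding the variables of $J$ does not raise the rank. So, by \eqref{e-cat}, $\hat g^b$ preserves $S$ near $\hat E(a)$ for small $b$ supported in $J$. Thus the fields $\hat Y^{ir}_b$, $i\in J$, their derivatives in $b$, and the Lie brackets of these are tangent to $S$. By \eqref{e-hatY} they include $\hat V=\lim\eps^p\Delta_\eps^*V$ for each chosen bracket $V$ of order $p$. We have $\hat V^{(j)}=0$ for $j<p$, while $\hat V^{(p)}$ is the constant $V(x_0)^{(p)}$. These fields span $\R^n$ at every point, so $\dim S=n$.

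\emph{Step 2: the cones $\Gamma_p$.} Put
\[
\Gamma_p=\{\hat E^{(p)}(a):\ \hat E(a)\in W_{p-1}\}\subset L_p/L_{p-1}.
\]
For a smooth curve with $a(0)=0$ we have $E(a(\eps))^{(j)}=\eps^j\hat E^{(j)}(a'(0))+O(\eps^{j+1})$. So a direction of order $p$ lies in $L_p$, and its class lies in $\Gamma_p$. If (a) holds, then rescaling and passing to the limit shows that the image of $\hat E$ contains $\Bx(c)$, whence $\Gamma_p=L_p/L_{p-1}$. Each of (a) and (b) therefore implies:
\begin{quote}
(c)\ \ for even $p$, no left eigenvector of $A_p$ with positive eigenvalue is nonnegative on $\Gamma_p$.
\end{quote}
If $a^+$ is the sequence $a$ delayed by $\tau$, then $E(a^+)=\Phi^{-1}(E(a))$. Since $\Phi^*$ maps brackets to brackets of the same order, Proposition \ref{p-coord}(2) shows that composition with $\Phi^{-1}$ does not lower weights. So $\Psi=\lim\Delta_\eps^{-1}\Phi^{-1}\Delta_\eps$ exists and $\hat E(a^+)=\Psi(\hat E(a))$. By homogeneity, $\Psi$ preserves $W_{p-1}$ and $\Psi(y)^{(p)}=A_p^{-1}y^{(p)}$ there. Thus a delay by $\tau$ acts on $\Gamma_p$ as $A_p^{-1}$.

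\emph{Step 3: return to the origin.} Assume (c). We prove by induction on $p$ that for every $y$ there is $b$, with arbitrarily late support, such that $\hat g^b(y)\in W_p$. For $p=0$ there is nothing to prove. Assume the statement for $p-1$.

By Step 1, $\hat E(\R^{ms})$ has an interior point $z$. Choose $b$ supported after $s$ with $\hat g^b(z)\in W_{p-1}$. If we change $z^{(p)}$ by a small vector $v$, then by \eqref{e-tri} the image under $\hat g^b$ stays in $W_{p-1}$ and its $p$-th component changes by $v$. By \eqref{e-cat}, $\Gamma_p$ spans $L_p/L_{p-1}$.

The closed convex cone of covectors nonnegative on $\Gamma_p$ therefore contains no line. We claim that it is zero. For odd $p$ this follows from $\Gamma_p=-\Gamma_p$. For even $p$ we use its invariance under $\lambda\mapsto\lambda A_p^{-1}$. If it were nonzero, Brouwer's theorem applied to a compact base would give an eigenvector excluded by (c).

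So finitely many elements of $\Gamma_p$ generate $L_p/L_{p-1}$ as a convex cone. Delaying their controls, we obtain such generating sets on as many disjoint, arbitrarily late intervals as we wish. By \eqref{e-tri} and \eqref{e-cat}, elements of $\Gamma_p$ realized on disjoint intervals add, and they can be rescaled by homogeneity. By B\'ar\'any's theorem, every vector of $L_p/L_{p-1}$ is an element of $\Gamma_p$ realized arbitrarily late. Given $y$, we first move it into $W_{p-1}$ and then cancel its $p$-th component. This completes the induction.

\emph{Step 4.} Take $a$ from Step 1 and a later $b$ with $\hat g^b(\hat E(a))\in W_P=\{0\}$. Then $a+b$ is a regular zero of $\hat E$. By the implicit function theorem, the equation $\Delta_\eps^{-1}E(\eps\,\zeta)=z$ has a smooth solution $\zeta(\eps,z)$ for small $(\eps,z)$. Together with $E(a)^{(p)}=O(|a|^p)$ this gives (a). For small $v\in L_p$, substitute $z=\eps^p\Delta_\eps^{-1}v$, which is polynomial in $\eps$. We find that $v$ is a direction of order $p$, which gives (b).\qed

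\end{document}
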